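# Multi-Layer Graphical Model: A Critical Rank for Estimating the Common Network from a Fixed Number of Samples per Layer

Claude

*Autonomous unpublished manuscript*

## 1 Identifiability from $n$ samples per layer

Consider $K$ independent layers on $p$ variables. Layer $k$ supplies a matrix $X^k\in\mathbb R^{p\times n}$ with independent $N(0,(\Omega^k)^{-1})$ columns. The multi-layer model of Hu [1] is

$$\Omega^k=\Theta_0+\sum_{l=1}^r u_{lk}\Theta_l,\qquad \sum_{k=1}^K u_{lk}=0\quad\text{for } l=1,\dots,r. \tag{1}$$

The centering is part of the orthonormality condition in [1, Proposition 1]. It makes the common network $\Theta_0$ the average of the layers. All $\Theta_l$ and $u_{lk}$ are unknown. We assume $\|\Theta_0\|_0\le b_0$ and $\|\Theta_l\|_0\le b$ for $l\geq 1$, where $\|\cdot\|_0$ counts nonzero off-diagonal entries. The eigenvalues of each $\Omega^k$ lie in $[\tau_1,\tau_2]$, where $0<\tau_1<\tau_2$.

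Theorem 2.1 of [1] bounds $\sum_k\|\hat\Omega^k-\Omega^k\|_F$ linearly in $K$, and a comment there asks whether this dependence can be improved. For that loss it cannot. If one diagonal entry moves by $\pm cn^{-1/2}$ independently in each layer, every estimator misses a fixed fraction of the signs on average. Additional layers can still help with $\Theta_0$, for which the bound in [1] does not decrease with $K$.

We determine how much they can help. The answer changes at the rank

$$r_*=\frac{n(n+3)}2 .$$

Fix $n,r,\tau_1,\tau_2$ and $b_0,b\ge n(n+1)$. Let $K\to\infty$, with $p\ge n+1$ at most polynomial in $K$. Theorem 2.1 below gives the following rates, up to powers of $\log K$ in the first two rows.

| Rank | Minimax entrywise error for $\Theta_0$ |
|---|---|
| $r<r_*$ | $K^{-1/2}$ |
| $r=r_*$ and $n\ge2$ | $K^{-1/3}$ |
| $r>r_*$, or $r=r_*$ and $n=1$ | bounded away from $0$ |

In particular, the rank-one model is always in the first row, even with one sample per layer.

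We first study what the data reveal about the distribution of the layers. Let $\mathbb S^m$ denote the symmetric $m\times m$ matrices, let $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and let $\mathcal B_m=\{\Omega:\tau_1I\preceq\Omega\preceq\tau_2I\}$. In this section, positive constants $c,C$ depend only on $n,m,\tau_1,\tau_2$. For $X\in\mathbb R^{m\times n}$, put

$$S_X=XX^T/2,\qquad e_X(\Omega)=e^{-\langle\Omega,S_X\rangle},\qquad w(\Omega)=\int e_X(\Omega)\,dX=(2\pi)^{mn/2}|\Omega|^{-n/2}.$$

Let $\mu$ be a probability measure on $\mathcal B_m$. Its *dimension* is that of the affine hull of its support, so the empirical distribution of the layers in (1) has dimension at most $r$. Define

$$F_\mu(S)=\int e^{-\langle\Omega,S\rangle}\frac{d\mu(\Omega)}{w(\Omega)},\qquad f_\mu(X)=F_\mu(S_X).$$

Then $f_\mu$ is the density of the data from a layer drawn from $\mu$. Knowing $f_\mu$ amounts to knowing $F_\mu$ on the positive semidefinite matrices of rank at most $n$.

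The function $F_\mu$ is convex and $F_\mu(0)\ge c$. For $S\succeq0$, it and its first two derivatives are bounded by $Ce^{-\tau_1\operatorname{tr}S}$. By Fubini's theorem,

$$\int\Omega^{\otimes j}d\mu=(-1)^j\int\nabla^jF_\mu(S_X)\,dX. \tag{2}$$

For two measures $\mu,\mu'$, write $F=F_\mu$, $F'=F_{\mu'}$, and

$$d(\mu,\mu')=\sum_{j=1}^2\Big\|\int\Omega^{\otimes j}d(\mu-\mu')\Big\|_F .$$

Throughout this section, $0<\delta\le1/3$ and $L=\log(1/\delta)$. We need two lemmas. The first is the rank bound of Barvinok [2] and Pataki [3].

**Lemma 1.** *Let $S\succeq0$, and let $W\subset\mathbb S^m$ be a subspace with $\dim W\le r_*$. Every extreme point of*
$$\mathcal K(S,W)=\{\tilde S\succeq0:\tilde S-S\perp W\}$$
*has rank at most $n$. If $W$ meets $\mathcal B_m$, this set is compact and its elements have trace at most $(\tau_2/\tau_1)\operatorname{tr}S$.*

*Proof.* Suppose $\tilde S\in\mathcal K(S,W)$ has rank at least $n+1$. The symmetric matrices with range inside that of $\tilde S$ form a space of dimension at least $\binom{n+2}2=r_*+1$. Some nonzero $D$ in this space is orthogonal to $W$. Then $\tilde S\pm tD\in\mathcal K(S,W)$ for small $t$, so $\tilde S$ is not extreme.

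If $\Lambda\in W\cap\mathcal B_m$, then $\tau_1\operatorname{tr}\tilde S\le\langle\Lambda,\tilde S\rangle=\langle\Lambda,S\rangle\le\tau_2\operatorname{tr}S$. $\square$

**Lemma 2.**

*(i) Let $S\succeq0$. If $|F-F'|\le\delta$ at $S+D$ for every $D\succeq0$ of rank at most 2, then $\|\nabla^j(F-F')(S)\|_F\le C\delta L^4$ for $j=0,1,2$.*

*(ii) If $|F-F'|\le\delta$ at every $S\succeq0$, then $d(\mu,\mu')\le C\delta L^C$.*

*Proof.* (i) Take such a $D$ with trace one, and let $g(t)=(F-F')(S+tD)$. On $[0,1]$ we have $|g|\le\delta$ and $|g^{(i)}|\le C\tau_2^i$ for all $i$. Hence the Taylor polynomial $P$ of $g$ at zero, of degree $N=\lceil CL\rceil$, satisfies $|P|\le2\delta$ there. Markov's inequality for polynomials, $\max_{[0,1]}|P'|\le2N^2\max_{[0,1]}|P|$, gives $|g^{(j)}(0)|\le2\delta(2N^2)^j$.

Choose a basis $\{D_i\}$ of $\mathbb S^m$ consisting of rank-one orthogonal projections. Apply the bound to all $D_i$ and $(D_i+D_{i'})/2$, and polarize.

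(ii) Use (i) in (2) on the ball $\operatorname{tr}S_X\le2L/\tau_1$, which has volume $CL^{mn/2}$. Outside this ball the integrand is at most $C\delta e^{-\tau_1\operatorname{tr}S_X/2}$. $\square$

**1. Below the critical rank.**

**Proposition 1.** *Suppose $\mu$ and $\mu'$ each have dimension less than $r_*$. Then*
$$\sup_{S\succeq0}|F(S)-F'(S)|=\|f_\mu-f_{\mu'}\|_\infty .$$
*Consequently, $\|f_\mu-f_{\mu'}\|_\infty\le\delta$ implies $d(\mu,\mu')\le C\delta L^C$.*

*Proof.* Let $W$ be the linear span of the support of $\mu$. It has dimension at most $r_*$ and meets $\mathcal B_m$. On the compact set $\mathcal K(S,W)$, the function $F$ is constant. The convex function $F'$ attains its maximum over this set at an extreme point, which equals some $S_X$ by Lemma 1. Therefore
$$F'(S)-F(S)\le F'(S_X)-F(S_X)\le\|f_\mu-f_{\mu'}\|_\infty .$$
Exchanging $\mu$ and $\mu'$ proves the identity. The last claim follows from Lemma 2(ii). $\square$

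The two affine hulls may be unrelated. Convexity lets us work with one at a time, which is why the threshold concerns $r$ and not $2r$.

**2. Above the critical rank.**

All our examples have $m=n+1$, so $\dim\mathbb S^m=r_*+1$. Put $\tau=(\tau_1+\tau_2)/2$. Fix a closed cube $\mathcal Q$ centered at $\tau I$, in the coordinates $(\Omega_{ij})_{i\le j}$. Take it so small that all eigenvalues on $\mathcal Q$ lie in an interval $[\tau_-,\tau_+]\subset(\tau_1,\tau_2)$ with $\tau_+<2\tau_-$.

We specify each example by a finite positive measure $\nu$, and set $d\mu=w\,d\nu/\nu(w)$, where $\nu(g)=\int g\,d\nu$. Then

$$f_\mu(X)=\frac{\nu(e_X)}{\nu(w)},\qquad \mathbb E_\mu\Omega=\frac{\nu(\Omega w)}{\nu(w)}. \tag{3}$$

Let $\partial$ be the symmetric matrix of operators with $\partial_{ii}=\partial/\partial\Omega_{ii}$ and $\partial_{ij}=\frac12\partial/\partial\Omega_{ij}$ for $i\ne j$. Let $\mathcal D=\det(-\partial)$, which is the classical Cayley–Gårding operator up to sign. It satisfies
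$$\mathcal De^{-\langle\Omega,S\rangle}=|S|\,e^{-\langle\Omega,S\rangle}.$$
Differentiating in $S_{11}$ gives
$$\mathcal D\big(\Omega_{11}e^{-\langle\Omega,S\rangle}\big)=\big(\Omega_{11}|S|-|S^{(1)}|\big)e^{-\langle\Omega,S\rangle},$$
where $S^{(1)}$ is $S$ without its first row and column. Now $|S_X|=0$ for all $X$, while $|S_X^{(1)}|>0$ for almost all $X$. Hence

$$\mathcal De_X=0,\qquad\mathcal Dw=0,\qquad\mathcal D(\Omega_{11}w)=-\int|S_X^{(1)}|\,e_X\,dX<0. \tag{4}$$

**Proposition 2.** *For every $n\ge1$, there are $\mu_0,\mu_1$ on $\mathcal B_{n+1}$, of dimension $r_*+1$, with $f_{\mu_0}=f_{\mu_1}$ and $\mathbb E_{\mu_0}\Omega_{11}\ne\mathbb E_{\mu_1}\Omega_{11}$.*

*Proof.* Let $\psi\ge0$ be smooth, nonzero and supported in the interior of $\mathcal Q$. Let $\nu_0$ be Lebesgue measure on $\mathcal Q$, and let $d\nu_1=(1+\kappa\det(\partial)\psi)\,d\nu_0$. This measure is positive for small $\kappa>0$. Integration by parts gives $(\nu_1-\nu_0)(g)=\kappa\int\psi\,\mathcal Dg$. The claim follows from (3) and (4). $\square$

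**3. At the critical rank, with one sample per layer.**

Here $r_*=2$, and identifiability already fails.

**Proposition 3.** *Let $n=1$ and $0<\epsilon<(\tau_2-\tau_1)/2$. There are $\mu_0,\mu_1$ on $\mathcal B_2$, of dimensions 1 and 2, with $f_{\mu_0}=f_{\mu_1}$ and with means $\sqrt{\tau^2-\epsilon^2}\,I$ and $\tau I$.*

*Proof.* For $\vartheta$ uniform on $[0,2\pi)$, let $\nu_0$ and $\nu_1$ be the laws of
$$(\tau+\epsilon\cos\vartheta)I\qquad\text{and}\qquad\tau I+\epsilon\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}.$$
For fixed $X\in\mathbb R^2$, the variable $X^T\Omega X$ has the law of $\|X\|^2(\tau+\epsilon\cos\vartheta)$ in both cases. Thus $\nu_0(e_X)=\nu_1(e_X)$, and integrating over $X$ gives $\nu_0(w)=\nu_1(w)$.

On the support of $\nu_1$, the function $w$ equals the constant $2\pi/\sqrt{\tau^2-\epsilon^2}$. Also $\nu_0(\Omega w)=2\pi I$. Now apply (3). $\square$

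**4. At the critical rank, with at least two samples per layer.**

Identifiability holds in this case, with stability exponent $2/3$.

**Proposition 4.** *Let $n\ge2$, and suppose $\mu$ and $\mu'$ each have dimension at most $r_*$. Let $\sigma^2$ be the $r_*$-th largest eigenvalue of the covariance operator of $\mu$, or zero if there are fewer eigenvalues. If $\|f_\mu-f_{\mu'}\|_\infty\le\delta$, then*
$$d(\mu,\mu')\le CL^C\big(\delta+\min\{\sigma^2,\delta/\sigma\}\big)\le2CL^C\delta^{2/3},$$
*where $\delta/0=\infty$.*

*Proof.* If $m\le n$, Lemma 2(ii) applies directly, so assume $m>n$. Let $\bar\nu$ be the probability measure proportional to $\mu/w$, with mean $\Lambda\in\mathcal B_m$ and covariance operator $M$. Define $\bar\nu',\Lambda',M'$ from $\mu'$. Both $M$ and $M'$ have rank at most $r_*$. Since $c\le d\bar\nu/d\mu\le C$, variances under $\bar\nu$ and $\mu$ are comparable. So the $r_*$-th eigenvalue of $M$ lies in $[c\sigma^2,C\sigma^2]$.

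We have $\Lambda=-\nabla\log F(0)$ and $M=\nabla^2\log F(0)$. Because $n\ge2$, Lemma 2(i) applies at $S=0$ and yields

$$\|\Lambda-\Lambda'\|_F+\|M-M'\|_{\mathrm{op}}\le\eta:=C\delta L^4. \tag{5}$$

Fix $S\succeq0$. If $\operatorname{tr}S>L/\tau_1$, both $F(S)$ and $F'(S)$ are at most $C\delta$. Otherwise we bound their difference in two ways.

*First bound.* Let $W$ be spanned by $\Lambda$ and the leading $r_*-1$ eigenvectors of $M$. By Lemma 1, $S$ is a convex combination $\sum_i\pi_iS_i$ of matrices $S_i\in\mathcal K(S,W)$ of rank at most $n$. The differences $D_i=S_i-S$ are orthogonal to $W$ and have norm at most $CL$. On the segment from $S$ to $S_i$,
$$\nabla^2F[D_i,D_i]\le C\int\langle\Omega,D_i\rangle^2d\bar\nu=C\langle D_i,MD_i\rangle\le CL^2\sigma^2 .$$
Since $\sum_i\pi_iD_i=0$, Taylor's formula gives $\sum_i\pi_iF(S_i)\le F(S)+CL^2\sigma^2$. By convexity,
$$F'(S)\le\sum_i\pi_iF'(S_i)\le F(S)+\delta+CL^2\sigma^2 .$$
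By (5), the $r_*$-th eigenvalue of $M'$ is at most $C\sigma^2+\eta$. Exchanging the two measures therefore gives

$$|F(S)-F'(S)|\le\delta+CL^2(\sigma^2+\eta). \tag{6}$$

*Second bound.* Suppose $\sigma>0$, and let $W$ be the range of $M'$. The minimizers of $\langle\Lambda',\cdot\rangle$ over $\mathcal K(S,W)$ form a nonempty compact face. Choose an extreme point $S_*$ of that face. It has rank at most $n$ by Lemma 1.

Put $D=S-S_*$ and $v=\langle\Lambda',D\rangle$. Then $v\ge0$, which also gives $\|D\|_F\le CL$. Since $M'D=0$, we have $\langle\Omega,D\rangle=v$ almost surely under $\bar\nu'$. Hence
$$F'(S)=e^{-v}F'(S_*).$$

By (5), $\|MD\|_F\le\eta\|D\|_F$. As $M$ has rank at most $r_*$, all its nonzero eigenvalues are at least $c\sigma^2$. It follows that $\langle D,MD\rangle\le C\|MD\|_F^2/\sigma^2$, and so
$$\int|\langle\Omega,D\rangle-v|\,d\bar\nu\le\langle D,MD\rangle^{1/2}+|\langle\Lambda-\Lambda',D\rangle|\le CL(\eta/\sigma+\eta).$$
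Both $\langle\Omega,S\rangle$ and $v+\langle\Omega,S_*\rangle$ are nonnegative, and $e^{-t}$ is 1-Lipschitz for $t\ge0$. Thus $|F(S)-e^{-v}F(S_*)|\le CL(\eta/\sigma+\eta)$. Since $|F-F'|\le\delta$ at $S_*$,

$$|F(S)-F'(S)|\le\delta+CL(\eta/\sigma+\eta). \tag{7}$$

By (6) and (7), we have $|F-F'|\le\delta_1:=CL^6(\delta+\min\{\sigma^2,\delta/\sigma\})$ on the whole cone. If $\delta_1\le1/3$, apply Lemma 2(ii), noting that $\log(1/\delta_1)\le L$. Otherwise use $d(\mu,\mu')\le C$. $\square$

The next example shows that the exponent cannot be improved. Its two measures lie on nearly parallel hyperplanes, and each has one weak direction.

**Proposition 5.** *There is $s_0>0$ with the following property. For all $0<\alpha\le s\le s_0$, there are $\mu_0,\mu_1$ on $\mathcal Q$, of dimension $r_*$, such that*
$$\chi^2(f_{\mu_1},f_{\mu_0})\le C\alpha^2s^4,\qquad|\mathbb E_{\mu_1}\Omega_{11}-\mathbb E_{\mu_0}\Omega_{11}|\ge c\alpha s,$$
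*and $|\Omega_{11}-\tau|\le\alpha s$ under both.*

*Proof.* Use the coordinates $z=\Omega_{11}-\tau$, $x=\Omega_{12}$ and $\theta$, where $\theta$ lists the other $r_*-1$ entries and ranges over a cube $\mathcal Q'$.

A symmetric determinant is affine in its $(1,1)$ entry and at most quadratic in its $(1,2)$ entry, and no term contains both. Hence
$$\mathcal D=A\,\partial_z+B_0+B_1\partial_x+B_2\partial_x^2,$$
where $A,B_0,B_1,B_2$ are constant-coefficient operators in $\theta$. Fix a smooth nonzero $\psi\ge0$ supported in the interior of $\mathcal Q'$. Integration by parts gives bounded functions $a,\beta_0,\beta_1,\beta_2$ of $\theta$ with
$$\mathcal T(g):=\int\psi(\theta)\,(\mathcal Dg)(0,0,\theta)\,d\theta=\int\big(ag_z+\beta_0g+\beta_1g_x+\beta_2g_{xx}\big)(0,0,\theta)\,d\theta .$$
By (4), $\mathcal T(e_X)=\mathcal T(w)=0$ and $\mathcal T(zw)<0$.

For $j\in\{-1,0,1\}$, put
$$h_j=1+\tfrac12\kappa ja,\qquad\gamma_{\pm1}=\beta_2\pm\tfrac12s\beta_1,\qquad\gamma_0=s^2\beta_0-2\beta_2,$$
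and define
$$\nu_1(g)=\sum_j\int_{\mathcal Q'}h_j\,g(j\alpha s,js,\theta)\,d\theta,\qquad \nu_0(g)=\sum_j\int_{\mathcal Q'}\Big(h_j-\frac{\kappa\alpha}s\gamma_j\Big)g(0,js,\theta)\,d\theta .$$
For $\alpha\le s\le1$, all weights are $1+O(\kappa)$. Fix $\kappa>0$ so small that they lie in $[1/2,2]$, and then take $s_0$ small. Both measures are positive and supported in $\mathcal Q$. The measure $\nu_0$ spans the hyperplane $z=0$, and $\nu_1$ spans the hyperplane $z=\alpha x$.

Write $\|g\|$ for the $C^3$ norm on $\mathcal Q$. We have $\sum_jjh_j=\kappa a$, so Taylor expansion at $(0,0,\theta)$ gives
$$\sum_jh_j\big[g(j\alpha s,js,\theta)-g(0,js,\theta)\big]=\kappa\alpha s\,ag_z+O(\alpha s^2\|g\|),$$
$$\sum_j\gamma_j\,g(0,js,\theta)=s^2(\beta_0g+\beta_1g_x+\beta_2g_{xx})+O(s^3\|g\|).$$
Together these show that

$$(\nu_1-\nu_0)(g)=\kappa\alpha s\,\mathcal T(g)+O(\alpha s^2\|g\|). \tag{8}$$

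Take $g=zw$. Since $\nu_0(zw)=0$, equations (3) and (8) give the separation of the means when $s_0$ is small.

Next take $g=w$ and $g=e_X$. The leading term of (8) vanishes for both, so
$$|f_{\mu_1}(X)-f_{\mu_0}(X)|\le C\alpha s^2(1+\operatorname{tr}S_X)^3e^{-\tau_-\operatorname{tr}S_X}.$$
Also $f_{\mu_0}(X)\ge ce^{-\tau_+\operatorname{tr}S_X}$. As $\tau_+<2\tau_-$, the integral of $(f_{\mu_1}-f_{\mu_0})^2/f_{\mu_0}$ is at most $C\alpha^2s^4$. $\square$

**Remark 1.** Finite Gaussian mixtures are identifiable from one observation [4], and generic identifiability of centered ones from moments is studied in [5]. For arbitrary components, Vandermeulen and Scott [6] obtain a threshold on the group size that grows with the number of components. These results do not give uniform stability when every layer may be a new component. The propositions above replace the number of components by the affine dimension.

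**Remark 2.** The identity behind Proposition 3 is an instance of Ásgeirsson's mean value theorem [7]. Eldan [8] showed, for a single unrestricted covariance matrix, that a precision entry cannot be estimated from $n\ll p$ samples. Projections of low-rank positive semidefinite matrices also appear in Uhler's work [9] on the existence of the maximum likelihood estimator.

## 2 Optimal accuracy in $K$

Let $\mathcal F$ be the set of all $\boldsymbol\Omega=(\Omega^1,\dots,\Omega^K)$ satisfying (1) and the sparsity and eigenvalue conditions. For $\mathcal G\subset\mathcal F$, define
$$\mathcal R(\mathcal G)=\inf_{\tilde\Theta_0}\sup_{\boldsymbol\Omega\in\mathcal G}\mathbb E\|\tilde\Theta_0-\Theta_0\|_{\max},$$
where the infimum is over all estimators.

Our estimator matches characteristic functions of small marginals. Put $q=b_0+rb$ and $m=\min\{p,2q+2\}$. For $J\subset[p]$ of size $m$ and $H\in\mathbb R^{m\times n}$, let
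$$\hat\varphi_J(H)=\frac1K\sum_k\cos\langle H,X^k_J\rangle,\qquad\varphi_{J,\boldsymbol\Omega}(H)=\frac1K\sum_k\exp\big\{-\tfrac12\operatorname{tr}(H^T\Sigma^k_{JJ}H)\big\}.$$
Here $\Sigma^k=(\Omega^k)^{-1}$, and $X^k_J$ consists of the rows of $X^k$ in $J$. We solve

$$\min_{\boldsymbol\Omega\in\mathcal F}\ G(\boldsymbol\Omega),\qquad G(\boldsymbol\Omega)=\max_{|J|=m}\|\hat\varphi_J-\varphi_{J,\boldsymbol\Omega}\|_2, \tag{9}$$

where $\|\cdot\|_2$ is the $L^2$ norm for the uniform probability measure on $\{\|H\|_F\le\log K\}$. Let $\hat{\boldsymbol\Omega}\in\mathcal F$ come within $1/K$ of the infimum. Choosing it from a fixed countable dense subset makes it measurable. Set $\hat\Theta_0=K^{-1}\sum_k\hat\Omega^k$.

**Theorem 2.1.** *Fix $n,r\ge1$ and $b_0,b,\tau_1,\tau_2$. There are positive constants $c,C,K_0$, depending only on these, such that the following holds for all $K\ge K_0$.*

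*(a) For every $p$,*
$$\sup_{\boldsymbol\Omega\in\mathcal F}\mathbb E\|\hat\Theta_0-\Theta_0\|_{\max}\le C(\log K)^C\times\begin{cases}\big(\log(ep)/K\big)^{1/2},&r<r_*,\\[2pt] \big(\log(ep)/K\big)^{1/3},&r=r_*,\ n\ge2.\end{cases}$$

*(b) If $p\ge n+1$ and $b_0,b\ge n(n+1)$, then*
$$\mathcal R(\mathcal F)\ge\begin{cases}cK^{-1/2},&r<r_*,\\ cK^{-1/3},&r=r_*,\ n\ge2,\\ c,&r>r_*\ \text{ or }\ (n,r)=(1,2).\end{cases}$$

*Proof.* (a) Let $\boldsymbol\Omega$ be the truth, and put $\varepsilon=(\log(ep)/K)^{1/2}$. The variable $\|\hat\varphi_J-\varphi_{J,\boldsymbol\Omega}\|_2$ has mean at most $K^{-1/2}$. Replacing one $X^k$ changes it by at most $2/K$. By McDiarmid's inequality, it exceeds $K^{-1/2}+t$ with probability at most $e^{-Kt^2/2}$.

A union bound over at most $p^m$ sets gives $G(\boldsymbol\Omega)\le C\varepsilon\sqrt{\log K}$ with probability at least $1-1/K$. On that event,

$$\max_{|J|=m}\|\varphi_{J,\hat{\boldsymbol\Omega}}-\varphi_{J,\boldsymbol\Omega}\|_2\le C\varepsilon\sqrt{\log K}. \tag{10}$$

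Call a vertex *active* if it meets an edge in some layer. Each element of $\mathcal F$ has at most $q$ active vertices. Given an entry $(i,i')$, choose $J$ of size $m$ containing $i$, $i'$ and all active vertices of $\boldsymbol\Omega$ and $\hat{\boldsymbol\Omega}$. Every $\Omega^k$ and $\hat\Omega^k$ is then block diagonal with respect to $J$.

Let $\mu$ and $\mu'$ be the empirical distributions of the blocks $\Omega^k_{JJ}$ and $\hat\Omega^k_{JJ}$. They lie on $\mathcal B_m$, have dimension at most $r$, and have means $(\Theta_0)_{JJ}$ and $(\hat\Theta_0)_{JJ}$. The two functions in (10) are the characteristic functions of $f_{\mu'}$ and $f_\mu$. Both are bounded by $e^{-\|H\|_F^2/(2\tau_2)}$. Fourier inversion, split at $\|H\|_F=\log K$, therefore gives
$$\|f_\mu-f_{\mu'}\|_\infty\le\delta:=C\varepsilon(\log K)^{mn+1}.$$

If $\delta\le1/3$, apply Proposition 1 or Proposition 4, with $\log(1/\delta)\le\log K$. The loss never exceeds $\tau_2$, which handles both the case $\delta>1/3$ and the exceptional event.

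(b) Take any element of $\mathcal F$ whose eigenvalues lie in $[\tau_-,\tau_+]$, and add $cK^{-1/2}$ to the $(1,1)$ entry of every layer. For small $c$, the result is in $\mathcal F$, and the Kullback–Leibler divergence between the two data laws is at most $1/2$. Le Cam's two-point argument gives the bound of order $K^{-1/2}$.

For the other cases we use two priors, as in [10, Section 2.7]. Let $\mu_0,\mu_1$ be measures on $\mathcal B_{n+1}$ of dimension at most $r$. Put $\Delta=|\mathbb E_{\mu_1}\Omega_{11}-\mathbb E_{\mu_0}\Omega_{11}|$, and suppose that $\Delta>0$ and

$$\chi^2(f_{\mu_1},f_{\mu_0})\le\frac1{2K},\qquad\operatorname{Var}_{\mu_i}(\Omega_{11})\le C\Delta^2\quad\text{for } i=0,1. \tag{11}$$

Under prior $i$, draw the leading $(n+1)\times(n+1)$ blocks of the layers independently from $\mu_i$, and complete them by $\tau I_{p-n-1}$. Every realization is in $\mathcal F$. Indeed, take $\Theta_0$ to be the average, and let the $\Theta_l$ span the differences between layers. Each has at most $n(n+1)$ nonzero off-diagonal entries.

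The two marginal laws of the data have $\chi^2$ divergence at most $(1+\frac1{2K})^K-1<1$. Their total variation distance is thus at most $1/2$, and the two error probabilities of any test sum to at least $1/2$.

Let $E_i$ be the event that $(\Theta_0)_{11}$ is within $\Delta/4$ of $\mathbb E_{\mu_i}\Omega_{11}$. By Chebyshev's inequality, $E_i$ has probability at least $1-C/K\ge7/8$ under prior $i$. Given an estimator, choose the hypothesis whose mean is closer to its $(1,1)$ entry. A wrong choice on $E_i$ forces a loss of at least $\Delta/4$. Under one of the priors this happens with probability at least $1/8$. Hence

$$\mathcal R(\mathcal F)\ge\Delta/32. \tag{12}$$

For $r>r_*$ use Proposition 2, and for $(n,r)=(1,2)$ use Proposition 3. In both cases (11) holds with a constant $\Delta$.

For $r=r_*$, use Proposition 5 with $\alpha=\min\{s,\,c_1K^{-1/2}s^{-2}\}$, where $c_1$ is a small constant. Then (11) holds and

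$$\Delta\ge c\min\{s^2,\ K^{-1/2}/s\}. \tag{13}$$

Taking $s=K^{-1/6}$ completes the proof. $\square$

The cube-root rate comes from one weak factor. Let $\sigma^2(\boldsymbol\Omega)$ be the $r$-th largest eigenvalue of $K^{-1}\sum_k(\Omega^k-\Theta_0)^{\otimes2}$, viewed as an operator on $\mathbb S^p$. For orthonormal loadings, this is the smallest eigenvalue of the Gram matrix $(\langle\Theta_l,\Theta_{l'}\rangle/K)_{1\le l,l'\le r}$. Put
$$\mathcal F_s=\{\boldsymbol\Omega\in\mathcal F:s\le\sigma(\boldsymbol\Omega)\le2s\}.$$

**Theorem 2.2.** *Fix $n\ge2$, $r=r_*$, $p\ge n+1$, $b_0,b\ge n(n+1)$ and $\tau_1,\tau_2$. There are positive constants $c,C,s_0,K_0$, depending only on these, such that for all $0<s\le s_0$ and $K\ge K_0$,*
$$c\,\rho_K(s)\le\mathcal R(\mathcal F_s)\le C(\log K)^C\rho_K(s),\qquad\rho_K(s)=K^{-1/2}+\min\{s^2,\ K^{-1/2}/s\}.$$
*One estimator attains the upper bound for all $s$.*

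*Proof.* For the upper bound, solve (9) with $m=p$. Repeat the proof of Theorem 2.1(a), using the first inequality of Proposition 4.

For the lower bound, we check that the priors from Proposition 5 concentrate on $\mathcal F_s$. Under either prior, $(\theta,j)$ has density proportional to $w(0,0,\theta)(1+O(\kappa+s))$.

Write $\theta$ in Frobenius-orthonormal coordinates, and let $Y=(\theta,\sqrt2\,j)$. Without the error factor, $j$ is uniform and independent of $\theta$. Then $Y$ has covariance $V=\operatorname{diag}(\Gamma,4/3)$ for a fixed $\Gamma\succ0$. Choose $\kappa$ and then $s_0$ small. Since $Y$ is bounded, its empirical covariance over the $K$ layers lies between $0.9V$ and $1.1V$ with probability at least $1-C/K$.

A layer is an affine isometric image of $(\theta,\sqrt2\,s'j)$. Here $s'=s$ under $\mu_0$, and $s'=s(1+\alpha^2/2)^{1/2}$ under $\mu_1$. For small $s_0$, the event above therefore implies
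$$s^2\le0.9\cdot\tfrac43s'^2\le\sigma^2(\boldsymbol\Omega)\le1.1\cdot\tfrac43s'^2\le4s^2 .$$
We may thus include $\boldsymbol\Omega\in\mathcal F_s$ in the events $E_i$, so (12) and (13) hold for $\mathcal F_s$.

Finally, adding the same matrix to all layers leaves $\sigma$ unchanged. The two-point argument, applied to any realization in $\mathcal F_s$, supplies the term $K^{-1/2}$. $\square$

**Remark 3.** The accuracy in Theorem 2.2 is not monotone in the strength of the last factor. It is nearly parametric both for $s\le K^{-1/4}$ and for constant $s$, and the rate $\rho_K(s)$ is worst at $s=K^{-1/6}$.

**Remark 4.** The identifiability conditions of [1] do not remove the lower bounds of Theorem 2.1. Our examples vary only within one block, so a singular value decomposition makes the loadings orthonormal without violating sparsity. If $p\ge r+1$, an arbitrarily small change of the diagonals also makes $\Theta_0,\dots,\Theta_r$ linearly independent. The bounds persist because estimators may be taken bounded, and their risks are then continuous in $\boldsymbol\Omega$.

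**Remark 5.** Apart from the eigenvalue bounds, the proofs use only the affine dimension of the layers and the number of active vertices. In the fuzzy clustering case of [1, Remark 2], we have $\Omega^k=\sum_{l=1}^ru_{lk}\Theta_l$ with $\sum_lu_{lk}=1$, and the dimension is at most $r-1$. So Theorem 2.1 holds there for the average of the layers, with $r-1$ in place of $r$ in the case distinctions.

**Remark 6.** The loadings are incidental parameters in the sense of Neyman and Scott [11]. Treating them through their distribution follows Kiefer and Wolfowitz [12], whose consistency theory assumes identifiability. The likelihood bounds in [1, 13, 14] need a growing sample size in each layer.

The closest result we know with few samples per layer is that of Zhang, Zheng and Honorio [15], who apply the graphical lasso to the pooled data. They assume incoherence and a small value of $\|(\mathbb E\Omega)^{-1}-\mathbb E(\Omega^{-1})\|_{\max}$. Their error bound is at least a multiple of this value, however large $K$ is. Theorem 2.1 needs neither assumption. Under its conditions, it identifies every pair $(n,r)$ for which the error can be driven to zero.

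## 3 Next

- Determine the logarithmic factors. Our upper and lower bounds agree in the power of $K$ only.
- Track the constants as $n$, $r$ and the sparsity grow. They are fixed throughout this paper.
- Find an efficient replacement for (9), for which we give no computational guarantee.

## References

[1] J. Hu. Graphic Lasso: Possible Accuracy for Multi-Layer Model. Note, January 8, 2021.

[2] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13, 1995.

[3] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.

[4] S. Yakowitz and J. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.* 39, 1968.

[5] A. Taveira Blomenhofer, A. Casarotti, A. Oneto and M. Michałek. Identifiability for mixtures of centered Gaussians and sums of powers of quadratics. arXiv:2204.09356.

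[6] R. Vandermeulen and C. Scott. On the identifiability of mixture models from grouped samples. arXiv:1502.06644.

[7] L. Ásgeirsson. Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Math. Ann.* 113, 1937.

[8] R. Eldan. An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.

[9] C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Statist.* 40, 2012.

[10] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[11] J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[12] J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 1956.

[13] A. Rothman, P. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.* 2, 2008.

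[14] T. Saegusa and A. Shojaie. Joint estimation of precision matrices in heterogeneous populations. arXiv:1601.00142.

[15] Q. Zhang, Y. Zheng and J. Honorio. Meta learning for support recovery in high-dimensional precision matrix estimation. arXiv:2006.12598.
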